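# Nested Knapsacks: Optimal Worst-Case Ratios for Multiple Resource Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selecting nested subnetworks for several resource budgets leads to the iterative knapsack problem. For two budgets $c/2$ and $c$ and items of weight at most $c/2$, Corti et al. proved tight ratios of $2/3$ for the bottom-up heuristic and $1/2$ for the top-down heuristic. We show that for $k$ equally spaced budgets the tight ratios are $k/(2k-1)$ and $1/k$. We then construct nested solutions that beat $2/3$ at all budgets simultaneously, for any number of budgets. The best possible ratio is $(1+\sqrt{13})/6\approx0.7676$ for two budgets, $(1+\sqrt{106})/15\approx0.7530$ for any number $k\ge3$ of doubling budgets, and $0.7419\ldots$ for three or four equally spaced budgets. For arbitrarily many equally spaced budgets we achieve $1/\sqrt2$.

## 1 Introduction

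REDS (Corti et al., 2023) adapts a neural network to changing resources by storing nested subnetworks. Neurons and filters are treated as knapsack items, with importance scores as profits and computational costs as weights. Given capacities $c_1<\dots<c_k$, the task is to find a *chain* of item sets $S_1\subseteq\dots\subseteq S_k$ in which $S_t$ fits into $c_t$. A chain has *ratio* $\rho$ if every $S_t$ earns at least $\rho$ times the ordinary knapsack optimum for $c_t$. Like Corti et al., we assume that every item fits into the smallest capacity. We scale all weights to be at most $1$.

**Iterative heuristics.** The bottom-up heuristic (BU) solves the smallest knapsack and repeatedly extends its solution optimally. The top-down heuristic (TD) solves the largest knapsack and repeatedly passes to an optimal subset. For capacities $1,2$, Corti et al. prove tight ratios of $2/3$ and $1/2$, respectively. Their experiments also use four and ten equally spaced budgets, which these theorems do not cover.

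**Incremental knapsack.** Hartline and Sharp (2006) study nested knapsack solutions with the profits summed over all stages. Della Croce et al. (2019) consider weighted sums, including the case in which every item fits into the first capacity. For that case they give a greedy algorithm that earns half of the optimum at every stage, and they analyze BU for arbitrary capacities. Their two-stage ratio $\frac12+\frac{\sqrt2}{4}$ concerns the weighted sum and does not bound the individual stages. If all capacities above the largest weight must be served, the ratio $1/2$ is optimal (Navarra and Pinotti, 2017; see also Disser et al., 2024). Thielen et al. (2016) study equally spaced capacities with items arriving online. We know of no earlier guarantee above $1/2$ that holds at each of three or more equally spaced or doubling capacities.

**Contributions.**

- We determine the ratios of BU and TD for capacities $m,2m,\dots,km$, for all integers $m\ge1$ and $k\ge2$ (Sec. 3).
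- We determine the complete trade-off between two stages. The two theorems of Corti et al. are its endpoints (Sec. 3).
- We obtain the ratios in the table below (Secs. 3–5). The constructions need only a solver for the ordinary 0-1 knapsack problem.

| Capacities | Earlier ratio | New ratio | Best possible? |
|---|---|---|---|
| $1,2$ | $2/3$ | $(1+\sqrt{13})/6\approx0.7676$ | yes |
| $1,2,4,\dots,2^{k-1}$, $k\ge3$ | $1/2$ | $\rho_D=(1+\sqrt{106})/15\approx0.7530$ | yes |
| $1,2,\dots,k$, $k\in\{3,4\}$ | $1/2$ | $\rho_E\approx0.7419$ | yes |
| $1,2,\dots,k$, $k\ge5$ | $1/2$ | $1/\sqrt2\approx0.7071$ | open; the optimum is at most $\rho_E$ |

Here $\rho_E$ is the positive root of $12\rho^3+\rho^2-6\rho-1$. We first illustrate the approach on four items.

## 2 Nesting Applied to a Simple Instance

Take capacities $1,2$, three items of weight $2/3$ and profit $1$, and one item of weight $1$ and profit $x\in(1,2)$. BU starts with the heavy item and has ratio $(x+1)/3$. TD keeps the three light items and has ratio $1/x$. The heuristics are thus weakest at opposite ends of the range of $x$, and the better one always achieves $(1+\sqrt{13})/6$.

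With more stages, a choice that is good for the first two capacities can waste space that is needed later. We therefore also take optimal solutions of later stages and swap the first-stage optimum into them. A greedy completion then serves all remaining stages.

## 3 Bottom-Up and Top-Down Heuristics

Let $N$ be a finite set of items with positive profits and weights in $(0,1]$. We write $P(I)$ and $W(I)$ for the profit and weight of a set $I$. For capacity $c$, let $O_c$ be an optimal set and $z_c=P(O_c)$. The first lemma refines the split-item argument of Corti et al. by making the split item cheap.

**Lemma 1.** *Let $m$ be a positive integer and let $C\subseteq X$ with $W(C)\le c$ and $W(X)\le c+m$. Then $X$ is a disjoint union $X_0\cup Y\cup Z$ with $C\subseteq X_0$, $W(X_0)\le c$, $W(Y)\le m$ and $|Z|\le1$. If $Z\ne\emptyset$, then $Y$ contains $m$ items of profit at least $P(Z)$ each.*

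*Proof.* Start with $X_0=C$ and add the other items by nondecreasing profit. Stop as soon as the remaining items weigh at most $m$; they form $Y$, and $Z=\emptyset$. If before that an item does not fit into capacity $c$, let it form $Z$ and let the later items form $Y$. Then $W(Y)<m<W(Y\cup Z)$, so $Y\cup Z$ has at least $m+1$ items. ∎

Given $S$ with $W(S)\le c$, apply the lemma to $X=O_{c+m}$ and $C=X\cap S$. This gives sets $Y,Z$ disjoint from $S$ with

$$W(Y)\le m,\qquad z_{c+m}\le z_c+P(Y)+P(Z),\qquad P(Z)\le P(Y)/m.\tag{1}$$

In the rest of this section, stage $t$ has capacity $tm$ and $k\ge2$. Corti et al. treat $m=1$, $k=2$.

**Bottom-up knapsack.**

**Theorem 1.** *BU satisfies $P(S_t)\ge\frac{tm}{tm+t-1}z_{tm}$ at every stage $t$. Its ratio $\frac{km}{km+k-1}$ is tight.*

*Proof.* For $2\le j\le t$, apply (1) to $S_{j-1}$ and let $y_j=P(Y)\le z_m$. BU gains at least $y_j$ at stage $j$. With $\Sigma=\sum_{j=2}^t y_j\le(t-1)z_m$ we get

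$$\frac{P(S_t)}{z_{tm}}\ge\frac{z_m+\Sigma}{z_m+(1+1/m)\Sigma}\ge\frac{tm}{tm+t-1}.$$

For tightness, use the following instance.

| copies | $km$ | $km+k-1$ |
|---|---|---|
| weight | $1$ | $km/(km+k-1)$ |
| profit | $1+\epsilon$ | $1$ |

All weights exceed $m/(m+1)$, so BU adds $m$ items of the first kind at each stage. It earns $km(1+\epsilon)$, while $z_{km}\ge km+k-1$. ∎

**Top-down knapsack.**

**Theorem 2.** *TD satisfies $P(S_t)\ge\frac{m}{m+k-t}z_{tm}$ at every stage $t$. Its ratio $\frac{m}{m+k-1}$ is tight.*

*Proof.* Put $S_{k+1}=N$ and fix $t<k$. If $W(S_{t+1})\le(t+1)m-1$, optimality forces $S_{t+1}=S_{t+2}=\dots=N$, and $S_t$ is optimal. So assume $W(S_{t+1})>(t+1)m-1$.

Let $\mu_j$ be the largest profit of a subset of $S_j$ of weight at most $tm$. Then $\mu_{t+1}=P(S_t)$ and $\mu_{k+1}=z_{tm}$. For $t+1\le j\le k$, let $A$ attain $\mu_{j+1}$. Start with $X_0=A\cap S_j$ and add the other items of $S_{t+1}$ by nondecreasing profit, until an item $s$ does not fit into $tm$.

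The set $S_{t+1}\setminus X_0$ weighs more than $m-1$. It therefore has at least $m$ items, each of profit at least $P(s)$, which gives $P(s)\le P(S_t)/m$. Replacing $X_0\cup\{s\}$ by $A$ in $S_j$ gives a lighter subset of $S_{j+1}$. By optimality of $S_j$,

$$\mu_{j+1}\le P(X_0)+P(s)\le\mu_j+P(S_t)/m.$$

Summing over $j$ proves the bound. For tightness, choose $0<\delta\le\frac1{(k-1)(2m+1)}$.

| kind | core | large | tiny |
|---|---|---|---|
| copies | $2m+1$ | $(k-2)m$ | $k-1$ |
| weight | $2m/(2m+1)$ | $1-\delta$ | $m\delta$ |
| profit | $1+2\epsilon$ | $1+\epsilon$ | $1$ |

The set $S_k$ omits one tiny item and weighs exactly $km$. Removing weight at least $m$ requires at least $m+1$ items, at least $m$ of which are not tiny. So TD removes $m$ large items and one tiny item per step, until $S_2$ is the core. Hence $P(S_1)=m(1+2\epsilon)$. All tiny items fit together with $m$ core items, so $z_m\ge m+k-1$. ∎

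**Combining both heuristics.** The idea of comparing an extension with a restriction goes back to the two-stage algorithm of Della Croce et al. (2019). We determine the resulting trade-off between the individual stages.

**Theorem 3.** *Let $k=2$ and $\beta(\alpha)=\frac{m(1+\alpha)}{(2m+1)\alpha}$. If TD earns $\alpha z_m$ at the first stage, then BU earns at least $\beta(\alpha)z_{2m}$ at the second. For every $\alpha\in[\frac m{m+1},1]$ there is an instance in which no chain has both $P(S_1)>\alpha z_m$ and $P(S_2)>\beta(\alpha)z_{2m}$. In particular, for $m=1$ the better heuristic has ratio $(1+\sqrt{13})/6$, and this is best possible.*

*Proof.* Apply Lemma 1 to $X=O_{2m}$, $C=X\cap O_m$ and $c=m$. Both $P(X_0)$ and $P(Y)$ are at most $\alpha z_m$. So the second-stage ratio of BU is at least

$$\frac{z_m+P(Y)}{\alpha z_m+(1+1/m)P(Y)}\ge\beta(\alpha),$$

because the fraction decreases in $P(Y)$.

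For tightness, take $2m+1$ items of weight $2m/(2m+1)$ and profit $1$, and $m$ heavy items of weight $1$ and profit $1/\alpha$. Then $z_m=m/\alpha$ and $z_{2m}\ge2m+1$. If $S_1$ has no heavy item, $P(S_1)\le m$. Otherwise $S_2$ has at most $2m$ items and profit at most $m+m/\alpha$.

For $m=1$, the decreasing function $\beta$ has the fixed point $(1+\sqrt{13})/6$. ∎

## 4 Optimal Nested Solutions

From now on the sets $S_t$ are indexed by their capacities.

### 4.1 Pieces and chains

Fix $\rho\in\{\rho_D,\rho_E,1/\sqrt2\}$, put $x=1/\rho$, and scale the profits so that $z_1=x$. A chain *passes* $t$ if $P(S_t)\ge\rho z_t$. A *piece* is a set of weight at most $1$, so its profit is at most $x$. A piece is *good* if its profit is at least $1$, that is, if it can serve as $S_1$. Put

$$z=z_2,\qquad\theta=\rho z-x,\qquad\theta_0=3\rho-x\in(0,1).$$

An instance has *type I* if $O_2$ contains a good piece, and *type II* otherwise.

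**The base chain.** In type II, Lemma 1 splits $O_2$ into three possibly empty pieces $X_0,U,V$, where $U,V$ avoid $O_1$ and $P(U)\ge P(V)$. All three have profit below $1$. Hence $z<3$ and $y:=(z-1)/2\in(0,1)$. The *base chain*

$$O_1\subseteq O_1\cup U\subseteq O_1\cup U\cup V$$

has profits at least $x$, $x+y$ and $x+2y$. Since $\theta_0y-\theta=(x-\rho)(1-y)\ge0$, we have $\theta\le\theta_0y\le y$. So the base chain passes $1$ and $2$.

**Lemma 2.** *Let $t$ be a positive integer, let $W(X)\le t$, and let $D_1,\dots,D_r$ be disjoint pieces. Then $X$ can be partitioned into $n\le2t-1$ pieces such that each $D_i$ meets at most one of them, and deleting any $2j\ge2$ of them leaves weight below $t-j$.*

*Proof.* Start with the nonempty sets $X\cap D_i$ and the remaining single items. Merge two parts whenever their union is a piece. At the end, any two parts together weigh more than $1$. ∎

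To *partition* $O_t$, for $t\in\{3,4\}$, we apply Lemma 2 with $O_1$ and, in type II, also with $U$ and $V$. Let $B$ be a piece of the partition that contains $O_1\cap O_t$. The other pieces $Q_1,\dots,Q_{n-1}$ avoid $O_1$. Number them so that their profits satisfy $q_1\ge q_2\ge\cdots$, and put $Q_i=\emptyset$ for $i\ge n$.

**The swap chain.** With $h=\max\{t-1,n-2\}$, take

$$S_1=O_1,\qquad S_2=O_1\cup Q_1,\qquad S_t=O_1\cup Q_1\cup\dots\cup Q_h.$$

This is feasible by Lemma 2, and it passes $2$ if $q_1\ge\theta$. We have $P(S_t)\ge z_t-q_{h+1}$ and $P(S_t)\ge tq_{h+1}$. Therefore $P(S_t)\ge\frac t{t+1}z_t$.

**The sorted chain.** For $t=3$, take the best piece of the partition, then the best $\max\{2,n-2\}$ pieces, then $O_3$. This is feasible and has $P(S_2)\ge z_3/2$.

The next lemma collects the main numerical estimates.

**Lemma 3.** *Let $0\le\theta\le\theta_0y$, $y\le1$, and $L=\max\{1+2\theta,\,x+\theta\}$. Inequalities (a)–(c) hold for $\rho=\rho_D$, and all six hold for $\rho=\rho_E$.*

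| | Inequality | Slack for $\rho_D$ | Slack for $\rho_E$ |
|---|---|---|---|
| (a) | $x+2y+\theta\ge\rho(L+3\theta)$ | $0$ | $>0.22$ |
| (b) | $x+y\ge\rho L$ | $>0.17$ | $>0.30$ |
| (c) | $x+4\theta\ge\rho(L+4\theta)$ | $>0.09$ | $>0.20$ |
| (d) | $x+2y\ge\rho(L+2\theta)$ | | $0$ |
| (e) | $1+2y+2\theta\ge\rho(L+4\theta)$ | | $>0.10$ |
| (f) | $x+y+\theta\ge\rho^2(x+5\theta)$ | | $>0.06$ |

*Proof.* Each left side minus its right side is concave in $(y,\theta)$. It suffices to check the vertices $(0,0)$, $(1,0)$ and $(1,\theta_0)$. For $\theta=0$, each left side is at least $1$ and each right side is at most $1$.

The table lists the slack at $(1,\theta_0)$, where $L=1+2\theta_0$. Here $(x,\theta_0)\approx(1.32795,0.93118)$ for $\rho_D$ and $(1.34780,0.87804)$ for $\rho_E$. The two zeros are exact: they are equivalent to $15\rho^2-2\rho-7=0$ and $12\rho^3+\rho^2-6\rho-1=0$. ∎

We use Lemma 3 only in type II and when $q_1<\theta$, so its hypotheses hold.

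### 4.2 Doubling capacities

Call an instance *exceptional* if it has type II and the partition of $O_4$ has the following properties: $n=7$, $q_1<\theta$, and $B$ together with any two other pieces has profit at most $L$.

**Lemma 4.** *For $\rho\in\{\rho_D,\rho_E\}$ there is a chain $S_1\subseteq\dots\subseteq S_4$ that passes $1,2,4$. If $\rho=\rho_E$ and the instance is not exceptional, it can be chosen with $P(S_3)\ge\rho^2z_4$.*

*Proof.* All comparisons with $\rho^2$ below refer to $\rho_E^2<0.551$.

In type I, start with a good piece in $O_2$ and then $O_2$. Apply (1) to $O_2$ with $c=m=2$, and put $S_4=O_2\cup Y$. Since $2P(Z)\le P(Y)\le z$, we get $P(S_4)\ge\frac45z_4$. Let $S_3$ be $O_2$ together with a most profitable piece contained in $Y$, of profit $\eta$. Lemmas 1 and 2 give $P(Z)\le\eta$ and $P(Y)\le3\eta$. So $z_4\le2z+\eta$ and $z_4\le z+4\eta$. Three times the first inequality plus the second gives $P(S_3)\ge\frac47z_4$.

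In type II, partition $O_4$.

*Case 1: $n\ge6$, $B$ is good, and some union $R$ of $B$ with two other pieces has $W(R)\le2$ and $P(R)\ge\rho z$.* Use $B\subseteq R\subseteq S_3\subseteq O_4$, where $S_3$ omits the two cheapest pieces outside $R$. Their total profit $o$ is at most $z$, and $S_3\setminus R$ has profit at least $o/2$. Hence $P(S_3)\ge(\rho+\frac12)o$ and

$$P(S_3)\ge\tfrac{2\rho+1}{2\rho+3}z_4>0.553z_4.$$

Assume now that Case 1 does not apply. If $n\ge6$, every union $R$ of $B$ with two other pieces and with $W(R)\le2$ then satisfies

$$P(R)\le\max\{x+\theta,\ 1+P(R\setminus B)\}.\tag{2}$$

*Case 2: $q_1\ge\theta$.* The swap chain passes $1,2,4$. If $W(Q_1\cup Q_2\cup Q_3)\le2$, add these three pieces to $O_1$ to get $S_3$, of profit at least $\frac47z_4$. Otherwise $n\le6$, and we take $S_3=O_1\cup Q_1\cup Q_2$. For $n\le5$ this has profit at least $\frac35z_4$.

For $n=6$, the set $R=B\cup Q_4\cup Q_5$ weighs less than $2$, so $P(R)<3$. With $q=(q_1+q_2)/2$ we have $P(S_3)=x+2q$ and $z_4\le3q+P(R)$. It suffices to show

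$$x+(2-3\rho^2)q\ge\rho^2P(R).$$

If $P(R)\le x+\theta<3\rho$, the right side is below $1.23<x$. Otherwise (2) gives $P(R)\le1+2\min\{q,1\}$. It then suffices to check $q=0$ and $q=1$, where $x>\rho^2$ and $x+2>6\rho^2$.

*Case 3: $q_1<\theta$.* Choose $Q^*$ among $Q_1,\dots,Q_6$ such that none of the other five meets $U$. Let $F$ be the union of the best three of these five, and put $\varphi=P(F)\le3\theta$.

Suppose first that $W(F)>2$. Then $n\le6$ and $P(O_4\setminus F)\le L$. The latter is immediate for $n\le5$ and follows from (2) for $n=6$. Two pieces of $F$ avoid $V$. Extend the base chain by the better of them, of profit $f<\theta$. Then

$$P(S_4)\ge x+2y+f,\qquad z_4\le L+\theta+2f.$$

Since $2\rho>1$, the worst case is $f=\theta$, and (a) shows that the chain passes $4$. Also $P(S_3)\ge x+y+\theta$ and $z_4\le x+5\theta$, so (f) gives the bound on $S_3$.

Suppose next that $W(F)\le2$. Take $S_1=O_1$ and $S_2=O_1\cup U$. Add the best piece of $F$ to get $S_3$, and all of $F$ to get $S_4$. Every piece outside $F$, other than $B$ and $Q^*$, has profit at most $\varphi/3$. Using (2) when $n=7$, we obtain

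$$z_4\le x+\theta+\tfrac43\varphi\quad(n\le6),\qquad z_4\le L+\tfrac43\varphi\quad(n=7).$$

The inequality $x+y+\varphi\ge\rho(L+\frac43\varphi)$ holds at $\varphi=0$ by (b) and at $\varphi=3\theta$ by (c). So the chain passes $4$.

For $n\le6$ we have $P(S_3)\ge x+y+\varphi/3\ge\rho^2z_4$, since the worst case $\varphi=3\theta$ is (f). For $n=7$ the instance is exceptional by (2). ∎

**Theorem 4.** *For capacities $1,2,4,\dots,2^{k-1}$, every instance has a chain of ratio $\rho_D=(1+\sqrt{106})/15$. For every $k\ge3$ this is best possible.*

*Proof.* Lemma 4 serves the capacities $1,2,4$. For $m\ge4$, (1) extends $S_m$ to $S_{2m}$ with a gain of at least $\frac45(z_{2m}-z_m)$. Since $\frac45>\rho_D$, the ratio is preserved.

For tightness, take $\rho=\rho_D$ and the following instance.

| item | $u$ | $v$ | $s$ (2 copies) | $r$ (5 copies) |
|---|---|---|---|---|
| weight | $0.3$ | $0.7$ | $0.85$ | $0.74$ |
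| profit | $1$ | $x-1$ | $1$ | $\theta_0$ |

Here $z_1=x$, $z_2\ge3$ and $z_4\ge1+5\theta_0$. A chain of ratio above $\rho$ must have $S_1=\{u,v\}$. Only one more item fits into $S_2$, and it must be a copy of $s$ because $x+\theta_0=3\rho$. The remaining space $2.15$ in $S_4$ holds at most two items. Hence $P(S_4)\le x+2+\theta_0=\rho(1+5\theta_0)$, a contradiction. ∎

### 4.3 Three and four equally spaced capacities

In this subsection $\rho=\rho_E$. The next lemma shows that the base chain has either spare weight or spare profit.

**Lemma 5.** *In type II, let $A,A',A''$ be disjoint pieces that avoid $O_1$ and have total weight at most $2$. Suppose $A,A'$ also avoid $U\cup V$. Then the base chain extends to a set $S_4$ with*

$$P(S_4)\ge z+P(A)+\min\{P(A'),P(A'')\}.$$

*Proof.* If $W(X_0)+W(A'')>1$, add $A\cup A'$. The total weight is at most $1+(2-W(X_0))+(2-W(A''))<4$, and the profit is at least $x+z-1+P(A)+P(A')$.

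Otherwise $X_0\cup A''$ is a piece, so $x\ge P(X_0)+P(A''\setminus X_0)$. Take $S_4=O_1\cup O_2\cup A$. It contains the disjoint sets $O_1$, $U$, $V$, $A$ and $A''\cap X_0$, whose total profit is at least $z+P(A)+P(A'')$. ∎

**Lemma 6.** *There is a chain that passes $1,2,3$ and has $P(S_4)\ge z_3$. In type II with $\rho z_3>x+2y$, it can be chosen so that also $P(S_4)\ge\min\{z_3+x-1,\ \rho z_4\}$.*

*Proof.* In type I, start with a good piece in $O_2$ and then $O_2$. Apply (1) with $c=2$, $m=1$, and take $S_3=O_2\cup Y$ and $S_4=S_3\cup Z$. Then $P(S_4)\ge z_3$. From $P(Z)\le P(Y)$ and $P(Y)+P(Z)\le z$ we get $P(S_3)\ge3P(Z)$, so $P(S_3)\ge\frac34z_3$.

In type II, partition $O_3$.

*Case 1: $\rho z_3>x+2y$.* If a piece of the partition is good, use the sorted chain. It passes $2$ because

$$\frac{z_3}2>\frac{z+x-1}{2\rho}\ge\rho z,$$

where we used $(2\rho^2-1)z<0.31<x-1$. Extending $O_3$ by (1) with $m=1$ gives $P(S_4)\ge\frac34z_4$, as in type I.

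If no piece of the partition is good, then $z_3\le1+4q_1$, and $q_1<\theta$ would contradict (d). So the swap chain passes $1,2,3$. The set $S_4=O_1\cup O_3$ has profit at least $z_3+x-1$.

*Case 2: $\rho z_3\le x+2y$.* If $q_1\ge\theta$, use the swap chain and $S_4=O_1\cup O_3$. Otherwise use the base chain, which passes $1,2,3$.

For $n\le4$, add one of $Q_1,Q_2,Q_3$ that avoids $U\cup V$. The other two have total profit at most $2\theta\le2y$, and $P(B)\le x$. So $P(S_4)\ge z_3$.

For $n=5$, two of $Q_1,\dots,Q_4$ avoid $U\cup V$, and any three pieces weigh less than $2$. Lemma 5 gives a set $S_4$ that earns at least $z$ plus the profit of two pieces. The other three pieces have total profit at most $z$, so again $P(S_4)\ge z_3$. ∎

**Theorem 5.** *For capacities $1,2,3,4$, every instance has a chain of ratio $\rho_E$. No larger ratio can be guaranteed for capacities $1,\dots,k$ with $k\ge3$.*

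*Proof.* If $z_3\ge\rho z_4$, use Lemma 6. If $z_3<\rho z_4$ and the instance is not exceptional, use Lemma 4.

Now let the instance be exceptional. In the partition of $O_4$, choose four pieces $Q_i$ that avoid $U\cup V$. Let their total profit be $\Sigma\le4\theta$. Then $z_4\le L+\Sigma$.

*Case 1: $\rho z_3\le x+2y$.* The base chain passes $1,2,3$. Apply Lemma 5 to the best three of the four pieces, with $A$ the best. The best and third best pieces together earn at least $\Sigma/2$. By (e) and $\rho>\frac12$,

$$P(S_4)\ge z+\Sigma/2\ge\rho(L+\Sigma)\ge\rho z_4.$$

*Case 2: $\rho z_3>x+2y$.* By (d), $z_3>1+4\theta$. By (c), $z_3+x-1>x+4\theta\ge\rho z_4$. So the chain of Lemma 6 passes $4$.

For tightness, consider the following instance.

| item | $u$ | $v$ | $s$ (2 copies) | $r$ (4 copies) |
|---|---|---|---|---|
| weight | $0.4$ | $0.6$ | $0.8$ | $0.65$ |
| profit | $1$ | $x-1$ | $1$ | $\theta_0$ |

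Here $z_1=x$, $z_2\ge3$ and $z_3\ge1+4\theta_0$. As in Theorem 4, a ratio above $\rho$ forces $S_2=\{u,v,s\}$. The remaining space $1.2$ in $S_3$ holds only one item. Hence $P(S_3)\le x+2=\rho(1+4\theta_0)$, a contradiction. ∎

## 5 Nested Solutions for Any Number of Stages

In this section the capacities are $1,\dots,k$, with $\rho=1/\sqrt2$ and $x=2\rho$. We may assume $k\ge4$, since extra stages can be ignored.

### 5.1 Greedy completion

Sort the items by nonincreasing profit-to-weight ratio, with a fixed order for ties. Append enough dummy items of weight $1$ and profit $0$; they are deleted from the final chain. Let $G(c)$ be the fractional knapsack optimum. It is concave, with $G(0)=0$ and $G(t)\ge z_t$. Put $\lambda_t=G(t)-G(t-1)$.

Let $K_i$ be the shortest prefix of weight above $i$, and let $s_i$ be its last item. Then $P(K_i)\ge G(i)$ and $K_i\subseteq K_{i+1}\setminus\{s_{i+1}\}$. The next lemma is a nested version of the classical choice between the greedy prefix and the split item (see Kellerer et al., 2004).

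**Lemma 7.** *Let $a$ be the largest profit of a piece contained in $K_1$. There is a chain $(T_i)$ with $W(T_i)\le i$ and*

$$P(T_1)\ge a\ge\tfrac12G(1),\qquad P(T_2)\ge\max\{G(1),\ \tfrac12(a+G(2)),\ \tfrac23G(2)\},$$

*and with $P(T_i)\ge\frac{13}{18}G(i)$ for $i\ge3$.*

*Proof.* The set $K_1$ is a union of two pieces, so $a\ge G(1)/2$. Let $A\subseteq K_1$ be an inclusion-maximal piece of profit $a$. If $W(A)\ge\frac13$, put $H=A$. Otherwise let $H$ consist of one item of $K_1\setminus A$; by maximality it weighs more than $\frac23$.

Let $T_2$ be the most profitable set of weight at most $2$ among

$$K_2\setminus\{s_2\},\qquad A\cup\{s_2\},\qquad K_2\setminus H,$$

preferring the earlier set in a tie. It contains $A$ unless $H=A$ and $P(s_2)>a$. In either case it contains a piece $T_1$ of profit at least $a$.

The first two candidates are feasible and have total profit $P(K_2)+a$, and the first contains $K_1$. This gives two of the three bounds on $P(T_2)$. If the first candidate weighs at least $\frac43$, its profit is at least $\frac23G(2)$ by concavity. Otherwise $W(K_2)<\frac73$, so all three candidates are feasible. Their total profit is $2P(K_2)+a-P(H)\ge2G(2)$, which gives the third bound.

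For $i\ge3$, let $T_i\subseteq K_i$ be the better of $K_i\setminus\{s_i\}$ and $T_{i-1}\cup\{s_i\}$. Then $P(T_i)\ge\frac12(P(T_{i-1})+G(i))$. With $G(i-1)\ge\frac{i-1}{i}G(i)$, the last claim follows for $i=3$ and then by induction. ∎

To *complete* a set $S$ from capacity $j$, apply Lemma 7 to $N\setminus S$ and put $S_{j+i}=S\cup T_i$. Primes refer to this residual instance. We have

$$G'(i)\ge G(j+i)-G(j),$$

because an optimal fractional solution of weight $j+i$ has weight at least $i$ outside $S$, and removing weight $i$ from that part leaves a solution for capacity $j$.

Let $\sigma=P(S)-\rho G(j)$. We have $\frac{13}{18}>\rho$, $2(\rho-\frac23)<0.081$ and $\rho-\frac12<0.208$. So the completed chain passes

- $j$ and all $t\ge j+3$, if $\sigma\ge0$;
- also $j+2$, if $\sigma\ge0.081\lambda_{j+1}$;
- all $t\ge j$, if $\sigma\ge0.208\lambda_{j+1}$.

**Lemma 8.** *If $\rho z_3\ge\frac23G(3)$, there is a chain that passes every $t\ne2$ and has*

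$$P(S_2)\ge\nu:=\min\{z_3/2,\ x+(z_3-1)/4\}.$$

*Proof.* Partition $O_3$. If a piece of the partition is good, use the sorted chain. Otherwise use the swap chain, for which $q_1\ge(z_3-1)/4$. With $\Sigma=q_1+\dots+q_h\ge2q_{h+1}$ and $q_{h+1}<1$, it satisfies

$$P(S_3)-0.85z_3\ge x+\Sigma-0.85(1+\Sigma+q_{h+1})\ge0.56-0.55q_{h+1}>0.$$

In both cases $P(S_3)\ge0.85z_3\ge0.8G(3)$. Complete $S_3$ from capacity $3$, where $\sigma\ge0.09G(3)\ge0.27\lambda_4$. ∎

### 5.2 The general bound

**Theorem 6.** *For every $k$ and capacities $1,\dots,k$, every instance has a chain of ratio $1/\sqrt2$.*

*Proof.*

*Case 1: type I and $\rho z\ge0.575G(2)$.* Start with a good piece in $O_2$ and complete $O_2$. Here $\sigma\ge0.106G(2)\ge0.212\lambda_3$.

*Case 2: type II and $\rho z\ge\frac23G(2)$.* Then $\rho G(2)\le0.75z$, $G(2)\le1.061z$ and $\lambda_3\le0.531z$. Since $z<3$, the base chain has $P(S_2)\ge0.804z$ and $P(S_3)\ge1.138z$.

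If $\lambda_3\le0.42z$, complete $S_3$. This works because

$$\sigma\ge0.388z-\rho\lambda_3\ge0.09z\ge0.208\lambda_4.$$

If $\lambda_3>0.42z$, complete $S_2$ instead. Now $\sigma\ge0.054z\ge0.081\lambda_3$, so only capacity $3$ can fail. If it does, then

$$\rho z_3>0.804z+\tfrac12\lambda_3\ge\tfrac23(1.061z+\lambda_3)\ge\tfrac23G(3),$$

and Lemma 8 applies. The first inequality also gives $\rho z_3>z$, that is, $z_3>2\rho z$. Since $\rho z/2<x-\frac14$, we get $\nu\ge\rho z$.

*Case 3: neither of the above.* If $K_1$ contains a good piece, the chain of Lemma 7 passes every capacity. Assume that it does not, and complete $O_1$ from capacity $1$. Put $q=\min\{a',1\}$ and $g=G'(2)$.

We have $K_1\setminus O_1\subseteq K_1'$. Moreover, $K_1$ splits into two pieces of which one avoids $O_1$. If $s_1\notin O_1$, use $K_1\setminus\{s_1\}$ and $\{s_1\}$. Otherwise use $K_1\cap O_1$ and $K_1\setminus O_1$. Neither piece is good. Together with $\lambda_2\le\min\{G(1),G'(1)\}$ this yields

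$$G(1)\le1+q,\qquad G(2)\le1+3q,\qquad G(3)\le1+q+g.$$

In particular $\sigma=x-\rho G(1)\ge0$, so the chain passes $1$ and all $t\ge4$.

It also passes $2$, since $P(S_2)\ge x+q$. In type I, $x+q\ge0.6(1+3q)>\rho z$. In type II, $\rho z\le\min\{3\rho,\frac23+2q\}\le x+q$, using the first term for $q\ge\rho$ and the second for $q<\rho$.

Suppose that the chain fails $3$. By Lemma 7,

$$x+\max\{G'(1),\ \tfrac12(q+g),\ \tfrac23g\}<\rho z_3\le\rho(1+q+g).\tag{3}$$

The third term of the maximum gives $\rho z_3>\frac23(2+g)\ge\frac23G(3)$, so Lemma 8 applies. It remains to show $\nu\ge\rho z$.

The second term gives $q+g>2+\sqrt2$, and then $z_3>3+\sqrt2$. Hence $\nu>2.2>3\rho$, which settles type II.

In type I we have $\rho z<0.575G(2)\le2.3$. If $z_3\ge4.6$, then $\nu\ge2.3$. Otherwise $\nu=z_3/2$. The first term in (3) gives $G(2)<2-x+\rho z_3$, and therefore

$$\rho z<0.575(2-x+\rho z_3)<0.34+0.41z_3<z_3/2.\qquad∎$$

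## 6 Conclusion

For $k$ equally spaced budgets, the ratio of BU tends to $1/2$ and that of TD tends to $0$. Nesting itself costs much less, since the ratio $1/\sqrt2$ is always attainable. For the budgets 25%, 50%, 75% and 100% used in REDS, the exact worst-case ratios are $1/4$ for TD, $4/7$ for BU, and $0.7419\ldots$ for the best nested solution.

Two questions remain. First, for $k\ge5$ equally spaced budgets we have only located the optimal ratio between $0.7071$ and $0.7420$. We conjecture that it equals $\rho_E$. Second, our results, like the theorems of Corti et al., concern the 0-1 knapsack model. They do not cover the layer-coupled formulations for depth-wise convolutions and transformers.
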